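# The Minimax Data Scaling Law for Meta Learning: The Downstream Exponent Is $m/(m+\kappa)$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Recent theory bounds the downstream error of a pre-trained model by a power of the downstream sample size whose exponent improves with pre-training data. These are upper bounds for particular procedures, and they do not show that the best achievable exponent behaves in the same way. We show that it does, and we determine it. Suppose that the tasks form an unknown $\kappa$-dimensional family and that each of many source domains supplies $m$ observations. With known Gaussian or Laplace noise and even $m$, the minimax error from $n$ downstream observations is $n^{-m/(m+\kappa)}$ up to logarithms, unless learning from scratch is already faster. The lower bound covers all algorithms, including full fine-tuning. For unknown noise, polynomially many domains give the same law up to a factor of two in $m$, and we prove that a constant-factor loss is unavoidable.

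## 1 Introduction

Pre-training is valued because it makes later tasks cheaper to learn. Empirical scaling laws indicate that this benefit keeps growing with the amount of pre-training data (Kaplan et al., 2020; Henighan et al., 2020). Most theoretical guarantees instead add a pre-training error to a downstream error whose exponent is fixed (Du et al., 2021; Tripuraneni et al., 2021; Kim et al., 2024).

Fukuchi, Hataya and Matsui (2026a) proposed that a theory of the *data scaling law* should make the downstream exponent itself depend on the pre-training data. With complexity minimization, they then obtained the end-to-end rate $(n/\ln n)^{-\beta^*+O(\ln^{-\gamma}m)}$, where $m$ is the sample size per source domain and $n$ is the downstream sample size (Fukuchi et al., 2026b). They left open the construction of a feature class that satisfies their entropy assumption.

A more basic question also remains: is the scaling law a property of the learning problem, or only of a procedure? Their entropy assumption makes the cost of searching the feature class with the *target* sample smaller than the oracle rate. Least squares over heads and features jointly therefore attains the oracle rate of every feature extractor with no source data. An intrinsic law needs a model in which pre-training is indispensable, together with a lower bound for each $m$.

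**Our contribution.** We consider tasks generated by a $\kappa$-dimensional class of heads on an unknown backbone. Put $t=\lfloor m/2\rfloor$.

- With known noise, we prove that the minimax downstream exponent is exactly
$$\beta_m=\max\Big\{\beta_0,\ \frac{2t}{2t+\kappa}\Big\},\tag{1}$$
where $\beta_0$ is the exponent without pre-training. The ideal exponent is $1$. No fixed $m$ attains it, and the gap is asymptotic to $\kappa/m$.
- The upper bound comes from an oracle inequality for arbitrary domain distributions. A learner who knows the distribution pays $\ln M$ for a target of local mass $1/M$. Our learner pays $tM^{1/t}$, up to logarithms.
- With unknown noise, which includes binary labels, polynomially many domains give an exponent gap of at most $(2+o(1))\kappa/m$. No number of domains gives less than $(1.2-o(1))\kappa/m$. Thus the noise model changes the minimax exponent.
- For absolute error we determine the minimax rate up to constants. With Laplace noise or noiseless source labels, it is attained in polynomial time for each fixed $m$.

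The appendices contain all proofs.

## 2 Problem Formulation

**Notation.** Let $[k]=\{1,\dots,k\}$, $m\ge2$, $n\ge3$ and $t=\lfloor m/2\rfloor$. For functions on $[0,1]^q$, $\|\cdot\|_p$ is the $L^p$ norm, and $B(f,\epsilon)$ is the closed sup-norm ball. The number of such balls needed to cover $\mathcal T$ is $N(\epsilon,\mathcal T)$. For a vector $z$ and an index set $S$, write $z^S=\prod_{i\in S}z_i$. Coordinatewise multiplication is $\odot$. Constants, including those in $\lesssim$, may depend on the model parameters and, unless we say otherwise, on $m$. They never depend on $n$, $D$ or $Q$.

**Meta-learning problem.** Fix $s\in(0,1]$ and let
$$\mathcal H=\{f:[0,1]^q\to[0,1]\ :\ |f(x)-f(x')|\le\|x-x'\|_\infty^s\}.$$
The minimax exponent over $\mathcal H$ is $\beta_0=2s/(2s+q)$, which is small for high-dimensional inputs.

A *domain* is the law of a pair $(X,Y)$ with $X$ uniform on $[0,1]^q$ and $Y=f(X)+\xi$ for some $f\in\mathcal H$. For a known $\sigma\ge1$, the noise satisfies
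$$\mathbb E[e^{\lambda\xi}\mid X]\le e^{\sigma^2\lambda^2/2}\qquad(|\lambda|\le1/\sigma).\tag{2}$$
We study two models.

- *Known noise.* The noise is independent of $X$ and has one known centered Gaussian or Laplace law, with characteristic function $\chi$.
- *Unknown noise.* Only (2) is assumed, and the noise law may vary with the input and the domain. This includes binary labels $Y\sim\mathrm{Bernoulli}(f(X))$.

The learner receives $m$ independent observations from each of $D$ domains, drawn independently from an unknown distribution $Q$. We also write $Q$ for the induced law of $f$.

**Downstream regression problem.** A fresh domain is drawn from $Q$ and supplies $n$ observations. The minimax error is
$$R(m,D,n)=\inf_{\hat f}\ \sup_Q\ \mathbb E\|\hat f-f\|_2^2,$$
where $Q$ ranges over the distributions satisfying Assumption 1 below. The estimator may use all source and target data in any way.

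## 3 Learning the Complexity Measure

If $Q$ were known, the natural complexity of a set $B$ of regression functions would be $1/Q(B)$. A fixed number of observations per domain does not identify this quantity. It does identify $\mathbb E_Q[p^2]$ whenever $p$ is a polynomial of degree at most $t$ in quantities that have unbiased one-observation estimates. By Markov's inequality,
$$\sup_p\ \frac{\inf_{f\in B}p(f)^2}{\mathbb E_Q[p^2]}\ \le\ \frac1{Q(B)}.$$
Our meta-learner estimates the left-hand side, which is a set version of the reciprocal Christoffel function. The downstream learner then favors predictors of low learned complexity.

The inequality shows that typical targets have low complexity. The main work is to show that few predictors do.

## 4 Minimax Scaling Laws via Learned Complexity

**Technical assumption.** Fix $\kappa>0$ and $A\ge1$.

**Assumption 1.** The law $Q$ is supported on an unknown set $\mathcal T\subseteq\mathcal H$ with $N(\epsilon,\mathcal T)\le A\epsilon^{-\kappa}$ for all $\epsilon\in(0,1]$.

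If a head class $\mathcal F$ has these covering numbers, then so does $\mathcal F\circ\phi$ for every feature extractor $\phi$. No entropy condition on the feature extractors is needed.

A concrete instance, for integer $\kappa$, is the *prompt model* $f=\phi(\cdot,w)$ with $w\in[0,1]^\kappa$. Here $\phi$ is any backbone that lies in $\mathcal H$ for each $w$ and is $1$-Lipschitz in $w$ for the maximum norm. A learner who knows $\mathcal T$ has error $O(\ln n/n)$, so the ideal exponent is $1$.

**Main result.** For a sufficiently large $C$ independent of $m$, let $D_0=e^{Cmn}$ for known Gaussian noise. Let $D_0=n^{Cm}$ for known Laplace noise, for noiseless source labels, and for unknown noise.

**Theorem 1 (Main theorem).** *Suppose that the noise is known, and let $\beta_m$ be given by (1).*

*(a) For every $D$,*
$$R(m,D,n)\gtrsim n^{-\beta_m}+\min\{n^{-\beta_0},D^{-2/\kappa}\}.$$
*This remains true with noiseless source labels, with binary labels, and within the prompt model.*

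*(b) If $D\ge D_0$, then*
$$R(m,D,n)\lesssim (n/\ln^2n)^{-\beta_m}.$$
*The algorithm of Sections 4.1–4.3 attains this bound without knowing $\kappa$ or $A$.*

Once $\beta_m>\beta_0$, every two additional observations per domain strictly improve the exponent, and additional domains cannot replace them. Part (a) also shows that any improvement on $\beta_0$ requires $D$ to grow polynomially in $n$.

The algorithm has a guarantee for every individual target, even without Assumption 1.

**Theorem 2 (Oracle inequality).** *Suppose that the noise is known and $D\ge D_0$. For every law $Q$ on $\mathcal H$ and every target $f\in\mathcal H$,*
$$\mathbb E\|\hat f-f\|_2^2\le C\inf_{0<\epsilon\le1,\ k\in[t]}\Big\{\epsilon^2+k\,Q(B(f,\epsilon))^{-1/k}\,\frac{\ln^2n}{n}\Big\},$$
*where $C$ does not depend on $m$.*

With binary labels, the source data reveal only the moments of $f$ up to order $m$. These moments mix the coarse and fine structure of $\mathcal T$. Nevertheless, the exponent still tends to $1$.

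**Theorem 3 (Unknown noise).** *Suppose that the noise is unknown, and put*
$$\tau=t\,\frac{\kappa+t+1}{\kappa+2t}\in\Big[\frac{t+1}2,\ t\Big].$$

*(a) If $D\ge n^{Cm}$, then $R(m,D,n)\lesssim(n/\ln^2n)^{-\max\{\beta_0,\,2\tau/(2\tau+\kappa)\}}$.*

*(b) If $m\ge m_0(\kappa,s,q)$ and $r=\lceil5m/12\rceil$, then $R(m,D,n)\gtrsim n^{-2r/(2r+\kappa)}$ for every $D$, already for binary labels.*

For large $m$ we have $r<t$, so binary labels have a strictly worse exponent than Gaussian labels. Part (a) also applies to Gaussian noise with only polynomially many domains.

**Theorem 4 (Sharp rate in polynomial time).** *Suppose that the noise is known and $t/\kappa\ge s/q$. For sufficiently large $D$,*
$$\inf_{\hat f}\sup_Q\mathbb E\|\hat f-f\|_1\asymp n^{-t/(2t+\kappa)}.$$
*With Laplace noise or noiseless source labels, an algorithm that knows $\kappa$ attains this rate with $n^{O(m^2)}$ domains and $n^{O(m^2)}$ arithmetic operations and evaluations of explicit functions.*

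The results also cover nonparametric heads. Approximation to sup-norm accuracy $J^{-\alpha}$ by classes of entropy $O(J\ln(J/\epsilon))$, the analogue of the sieves of Fukuchi et al. (2026b), gives the following entropy condition.

**Corollary 5.** *Suppose that the noise is known. Replace the bound in Assumption 1 by $\ln N(\epsilon,\mathcal T)\le A\epsilon^{-1/\alpha}\ln(e/\epsilon)$, and let $m=\lceil n^\mu\rceil$ with $\mu>0$. Then $\inf_DR(m,D,n)=n^{-\beta+o(1)}$, where*
$$\beta=\max\Big\{\beta_0,\ \min\Big\{2\alpha\mu,\ \frac{2\alpha}{2\alpha+1}\Big\}\Big\}.$$

### 4.1 Base-learner

The following construction is run at each resolution $\epsilon=1/L$, for integers $1\le L\le\sqrt n$. Partition $[0,1]^q$ into $G=\lceil L^{1/s}\rceil^q$ equal cubes, called cells. Each $f\in\mathcal H$ varies by at most $\epsilon$ on a cell. Set $h=6\epsilon$ for known noise and $h=16t\epsilon$ for unknown noise.

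A *probe* is a triple $u=(i,a,b)$, where $i$ is a cell, $a,b\in\{0,\epsilon,\dots,1\}$ and $b-a\ge h$. There are at most $P=G(L+1)^2$ probes. Let $\ell_u(y)=(2y-a-b)/(b-a)$ and
$$U_u=G\,\mathbf 1\{X\in i\}\times\begin{cases}\sin\big(\tfrac\pi2\ell_u(Y)\big)\big/\chi\big(\tfrac{\pi}{b-a}\big)&\text{(known noise)},\\[2pt] \ell_u(Y)&\text{(unknown noise)}.\end{cases}$$
For noiseless source labels, take $\chi\equiv1$. The mean of $U_u$ in a domain depends only on $f$, and we denote it by $z_u(f)$. It is the average over cell $i$ of $\sin(\frac\pi2\ell_u(f))$ or of $\ell_u(f)$, respectively.

For probe sets $S,S'$ of size at most $t$, the base-learner evaluates each of the $|S|+|S'|\le m$ probes on a different observation and multiplies the results. This is an unbiased estimate of $z(f)^Sz(f)^{S'}$. It uses the same estimate for $(S',S)$.

### 4.2 Meta-learner

Let $v(z)=(z^S)_{|S|\le t}$. We identify a multilinear polynomial $p$ of degree at most $t$ with its coefficient vector, so that $p(z)=\langle p,v(z)\rangle$. Averaging the base-learners' estimates gives an unbiased estimate $\tilde\Sigma$ of
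$$\Sigma=\mathbb E_Q\big[v(z(f))\,v(z(f))^\top\big].$$
Put $\hat\Sigma=\tilde\Sigma+I/2$.

A *candidate* is a function $g$ that is constant on cells, takes values in $\{0,\epsilon,\dots,1\}$, and has $B_g:=\mathcal H\cap B(g,2\epsilon)\neq\emptyset$. Its learned complexity is
$$\hat C(g)=\inf\Big\{M\ge0:\ \inf_{f\in B_g}p(z(f))^2\le M\,p^\top\hat\Sigma p\ \text{ for all }p\Big\}.\tag{3}$$
The meta-learner scans the candidates in increasing order of $\hat C$. It keeps a candidate if its sup-norm distance from all previously kept candidates is at least $h$. The $j$-th kept candidate receives the code length $\Lambda=\ln(2nj^2)$. Over all resolutions, $\sum e^{-\Lambda}\le1$.

### 4.3 Downstream Algorithm

Among all kept candidates, the downstream learner returns
$$\hat f\in\arg\min_g\ \sum_{j=1}^n(Y_j-g(X_j))^2+4\sigma^2\Lambda(g).$$

## 5 Related Work

**Scaling laws for pre-training.** The question studied here, and the idea of organizing meta-learning around complexity, come from Fukuchi et al. (2026a,b). Their guarantees are upper bounds for specified procedures. Wang and Wang (2026) derive joint minimax rates for tasks with a shared spectral basis, and show that the allocation of source data affects those rates. Their shared structure is determined by a covariance operator. Our families are nonlinear, and the exponent continues to increase with $m$ even when domains are unlimited.

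**Few samples per task.** Yang et al. (2013) identify a prior over a known VC class from boundedly many samples per task. Vandermeulen and Scott (2015) identify finite mixtures from grouped samples. Aliakbarpour et al. (2024) and Alon et al. (2024) give conditions under which boundedly many samples per task suffice to learn a representation. Kong et al. (2020) use higher moments to reduce the batch size in mixed linear regression. In our setting no fixed $m$ identifies the task family, and we measure the predictive value of the part that is identifiable.

**Techniques.** Lasserre and Pauwels (2019) develop the Christoffel function as a tool for data analysis. Theorem 1(a) uses the $k$-wise independent sample spaces of Alon et al. (1986), and Lemma 7(a) is related to their rank lower bound. Lemma 7(b) rests on a multiscale, approximate form of the method of multiplicities (Dvir et al., 2013). Lemmas 8 and 9 reproduce arguments of Alon et al. (1997) and Barron (1991). Theorem 4 combines polynomial potentials (Cesa-Bianchi & Lugosi, 2003) with defensive forecasting (Vovk et al., 2005). The new point there is that the potential can be learned from $m$ observations per domain.

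## 6 Conclusion

The data scaling law can be an information-theoretic property of meta-learning. For a $\kappa$-dimensional task family with known noise, $m$ observations per source domain are worth exactly the exponent (1). With unknown noise the exponent gap is still of order $\kappa/m$, with a strictly larger constant.

**Limitations.** Our model differs from that of Fukuchi et al. (2026b): we assume a common input distribution, Hölder continuity and many domains. The law concerns the sample size per domain, not the best allocation of a fixed total budget. Our proof of the exact Gaussian exponent uses exponentially many domains. The exact exponent for binary labels with $m\ge4$ remains open, as does an efficient algorithm that is optimal in squared error.

## Appendix A. Analyses

**Additional notation.** Let $M_\epsilon(f)=1/Q(B(f,\epsilon))$. A set of candidates *shatters* a probe set $\mathcal I$ if, for every $\omega\in\{\pm1\}^{\mathcal I}$, it contains a candidate $g_\omega$ with the following property. For each $u=(i,a,b)\in\mathcal I$, the value of $g_\omega$ on cell $i$ is $a$ if $\omega_u=-1$ and $b$ if $\omega_u=1$.

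### A.1 Upper Bounds

We use four lemmas, proved in Appendix B.

**Lemma 6.** *If $D\ge D_0$, the event $\mathcal E$ that $\Sigma\preceq\hat\Sigma\preceq\Sigma+I$ at every resolution has probability at least $1-1/n$. On $\mathcal E$, each $f\in\mathcal H$ has a candidate $g$ with $\|g-f\|_\infty\le\epsilon$ and $\hat C(g)\le M_\epsilon(f)$.*

**Lemma 7.** *Suppose that $\mathcal E$ holds, $M\ge1$, and $\{g:\hat C(g)\le M\}$ shatters $d$ probes.*

*(a) For known noise, $d\le8kM^{1/k}$ for every $k\in[t]$.*

*(b) For unknown noise, under Assumption 1, $d\lesssim M^{1/t}+(M^{1/t}\epsilon^{-2})^{\kappa/(\kappa+t+1)}$.*

**Lemma 8.** *Let $\mathcal G$ be a set of candidates at mutual sup-norm distance at least $h$. If it shatters no set of more than $d$ probes, then $\ln|\mathcal G|\le(1+d\log_2(P+1))\ln(3P)$.*

**Lemma 9.** *Given the source data, every kept candidate $g$ satisfies $\mathbb E\|\hat f-f\|_2^2\le4\|g-f\|_2^2+16\sigma^2\Lambda(g)/n$.*

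*Proof of Theorems 1(b), 2 and 3(a).* Fix $f$ and a resolution $\epsilon$ with $M=M_\epsilon(f)<\infty$. Let $\bar d$ be the bound of Lemma 7.

On $\mathcal E$, Lemma 6 and the greedy rule give a kept candidate $g$ with $\|g-f\|_\infty\le\epsilon+h$ and $\hat C(g)\le M$. All candidates kept before $g$ also have complexity at most $M$. Since $\ln P\lesssim\ln n$, Lemma 8 gives $\Lambda(g)\le C\bar d\ln^2n$. The loss is at most $1$ outside $\mathcal E$, so Lemma 9 yields
$$\mathbb E\|\hat f-f\|_2^2\le C\big(h^2+\bar d\ln^2n/n\big),\tag{4}$$
with $C$ independent of $m$. For an arbitrary $\epsilon\in(0,1]$, use the resolution with $L=\lfloor1/\max\{\epsilon,n^{-1/2}\}\rfloor$. This proves Theorem 2.

Under Assumption 1, partition $\mathcal T$ into at most $N(\epsilon/2,\mathcal T)$ sets of diameter at most $\epsilon$. On each part $T$ of positive mass, $M_\epsilon\le1/Q(T)$. Hence
$$\mathbb E_QM_\epsilon(f)\le N(\epsilon/2,\mathcal T)\lesssim\epsilon^{-\kappa}.\tag{5}$$
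Both bounds of Lemma 7 are concave in $M$. By Jensen's inequality, $\mathbb E_Q\bar d\lesssim\epsilon^{-\kappa/t}$ for known noise, and $\mathbb E_Q\bar d\lesssim\epsilon^{-\kappa/\tau}$ for unknown noise. Optimizing (4) over $\epsilon$ gives the exponents $2t/(2t+\kappa)$ and $2\tau/(2\tau+\kappa)$.

Finally, there are at most $(L+1)^G$ candidates at resolution $\epsilon$. So $\Lambda\lesssim\epsilon^{-q/s}\ln n$ always holds, and Lemma 9 also gives the exponent $\beta_0$. ∎

### A.2 Lower Bounds

Given $d$, divide $[0,1]^q$ into cubes of side $1/k$, where $k=\lceil d^{1/q}\rceil$. Choose $d$ of them, with centers $x_i$, and put
$$f_\theta(x)=\tfrac12+\sum_{i=1}^d\theta_i\,\big(1-2k\|x-x_i\|_\infty\big)_+ .$$
Then $\|f_\theta-f_{\theta'}\|_\infty=\|\theta-\theta'\|_\infty$. Also $|f_\theta(x)-f_\theta(x')|\le2\|\theta\|_\infty\min\{1,k\|x-x'\|_\infty\}$, so $f_\theta\in\mathcal H$ when $\|\theta\|_\infty\le d^{-s/q}/4$.

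**Lemma 10.** *For a sufficiently small constant $c_0$, suppose that*
$$\delta\le c_0\min\{\sqrt{d/n},\ d^{-s/q}\}.\tag{6}$$
*Let the target be $f_{\delta\omega}$, where $\omega$ is uniform on $\{\pm1\}^d$ and independent of the source data. For Gaussian, Laplace or binary labels, every estimator has $\mathbb E\|\hat f-f\|_1\gtrsim\delta$, and hence $\mathbb E\|\hat f-f\|_2^2\gtrsim\delta^2$. The constants do not depend on $m$.*

*Proof.* In each label model, the Kullback–Leibler divergence between means $y,y'\in[1/4,3/4]$ is $O((y-y')^2)$. Flipping one sign therefore changes the law of the target sample by divergence $O(n\delta^2/d)$, which is at most $1/2$. It changes $f$ on a single cube, by order $\delta/d$ in $L^1$. Assouad's lemma (Tsybakov, 2009, Theorem 2.12) shows that a constant fraction of the signs is misestimated on average. Summing over the cubes gives the claim. ∎

Any $K$ functions of the form $f_{\delta\omega}$ satisfy Assumption 1 provided that
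$$K\le(2\delta)^{-\kappa}.\tag{7}$$
Indeed, one ball suffices for $\epsilon\ge\delta$, and $K\le\epsilon^{-\kappa}$ otherwise.

For integer $\kappa$, these functions $f_1,\dots,f_K$ also belong to a prompt model. By (7) there are $2\delta$-separated points $w_1,\dots,w_K\in[0,1]^\kappa$. The backbone
$$\phi(x,w)=\min\big\{1,\ \min_j\big(f_j(x)+\|w-w_j\|_\infty\big)\big\}$$
is admissible and satisfies $\phi(\cdot,w_j)=f_j$.

*Proof of Theorem 1(a).* By Alon et al. (1986), there is a multiset $\mathcal C\subseteq\{\pm1\}^d$ of size $K\le2(2d)^t$ such that any $2t+1$ or fewer coordinates of a uniform element $c\in\mathcal C$ are independent uniform signs. Let $Q_\omega$ be the law of $f_{\delta\,\omega\odot c}$, and draw $\omega$ uniformly.

The $m\le2t+1$ inputs of a source domain meet at most $m$ cubes. The joint law of these inputs and their noiseless labels therefore does not depend on $\omega$. So the whole source sample is independent of $\omega$, whatever $D$ is. The sign vector $\omega\odot c$ of the target is then uniform and independent of the source sample.

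Take $d=\lceil n^{1-\beta_m}\rceil$, and let $\delta$ be a small constant multiple of $n^{-\beta_m/2}$. Since $n^{-\beta_m/2}\asymp d^{-\max\{s/q,\,t/\kappa\}}$, both (6) and (7) hold. Lemma 10 gives $R\gtrsim n^{-\beta_m}$.

For the second term, draw $K=2D$ independent uniform sign vectors, and let $Q$ choose one of their indices uniformly. With probability at least $1/2$, the target's index does not occur among the source domains. On that event its sign vector is uniform and independent of the source sample. Apply Lemma 10 with $d=\lceil n^{1-\beta_0}\rceil$ and $\delta$ a small multiple of $\min\{n^{-\beta_0/2},D^{-1/\kappa}\}$. ∎

*Proof of Corollary 5.* For the upper bound, choose $k\le t$ with $k\asymp n^{\min\{\mu,1/(2\alpha+1)\}}$, and set $\epsilon=(\ln n/k)^\alpha$. Then $\ln N(\epsilon/2,\mathcal T)=O(k)$. Theorem 2 and the first inequality of (5) bound the error by $O(\epsilon^2+k\ln^2n/n)$. The exponent $\beta_0$ is attained as before.

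For the lower bound, use the construction above with $d=\lceil n^{1-\beta}\rceil$ and $\delta=n^{-\beta/2}(\ln n)^{-2\alpha}$. Replace $\mathcal C$ by the full cube if the cube is smaller. Condition (6) holds for large $n$ because $\beta\ge\beta_0$. Since $\min\{1-\beta,\mu\}\le\beta/(2\alpha)$, for large $n$ we also have
$$\ln K\le\min\{d,\ t\ln(4d)\}\le\delta^{-1/\alpha}.$$
Thus the entropy condition holds, and Lemma 10 applies. ∎

### A.3 A Stronger Lower Bound for Binary Labels

We now use a code that is too small to be $m$-wise independent. We cancel the moments that would reveal $\omega$ by adding tasks at many scales.

*Proof of Theorem 3(b).* Since $R$ is nonincreasing in $n$, we may take $n$ large. Let $d$ be the least power of two with $d\ge n^{\kappa/(2r+\kappa)}$, and let $\delta=c_1d^{-r/\kappa}$ for a small constant $c_1$. For large $m$, (6) holds, and $\delta^2\asymp n^{-2r/(2r+\kappa)}$.

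*The code.* For $y_1,\dots,y_d\in\mathbb F_2^{r\log_2d}$, let $c_i=(-1)^{\langle x,y_i\rangle}$ with $x$ uniform. The vector $c$ takes at most $d^r$ values. For a multi-index $\gamma$, we have $\mathbb Ec^\gamma=\mathbf 1\{\sum_i\gamma_iy_i=0\}$.

Call $\gamma$ *exceptional* if $|\gamma|\le m$, some entry of $\gamma$ is odd, and $\mathbb Ec^\gamma=1$. For independent uniform $y_i$, a multi-index of degree at most $m$ with an odd entry is exceptional with probability $d^{-r}$. By Markov's inequality, we can fix the $y_i$ so that, for every $k\in[m]$, at most $2md^{k-r}$ multi-indices of degree $k$ are exceptional.

*The correction.* Put
$$\eta_j=\frac1{4m^2}\,d^{-s/q-\min\{j,m-r\}/\kappa}.$$
Lagrange interpolation gives weights $\lambda_0,\dots,\lambda_m$ with $\sum_l\lambda_lp(l)=p'(0)$ for univariate $p$ of degree at most $m$. Consequently, for $p$ of degree at most $m$ on $\mathbb R^d$,
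$$\partial_{i_1}\cdots\partial_{i_k}p(0)=\frac1{\eta_1\cdots\eta_k}\sum_{l\in\{0,\dots,m\}^k}\lambda_{l_1}\cdots\lambda_{l_k}\ p\Big(\sum_{j\le k}l_j\eta_je_{i_j}\Big).\tag{8}$$
So for each exceptional $\gamma$ of degree $k$, there is a signed measure $\Delta_\gamma$, supported on the points in (8), that extracts the coefficient of $\theta^\gamma$ from $p$. Its total mass is zero and its total variation is $O(1/(\eta_1\cdots\eta_k))$.

Let $\nu=\sum_\gamma\delta^{|\gamma|}|\Delta_\gamma|$, summed over exceptional $\gamma$. Its mass $|\nu|$ is $O(\sum_{k\in[m]}d^{E(k)})$, where
$$E(k)=k-r+\frac{ks}q+\frac1\kappa\sum_{j\le k}\big(\min\{j,m-r\}-r\big).$$
The sequence $E$ is convex, $E(0)=-r<0$, and
$$E(m)=\frac1\kappa\Big(\frac{m^2-r^2}2-rm\Big)+O(m)=-\frac{m^2}{288\kappa}+O(m).$$
Here the constants in $O(m)$ depend only on $\kappa,s,q$. For $m\ge m_0$, all $E(k)$ are therefore negative, and $|\nu|\le1$ for large $d$. Define a law for $\theta$ by
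$$Q_\omega=\frac1{1+|\nu|}\Big(\mathrm{Law}(\delta\,\omega\odot c)+\Big[\nu-\sum_\gamma\omega^\gamma\delta^{|\gamma|}\Delta_\gamma\Big]\Big).$$
The bracketed measure is nonnegative and has mass $|\nu|$, so $Q_\omega$ is a probability measure. The $\omega$-dependent exceptional moments cancel. Hence no moment of $Q_\omega$ of degree at most $m$ depends on $\omega$.

*Assumption 1.* For large $m$, every support point has sup norm at most $m^2\eta_1\le d^{-s/q}/4$. Thus $f_\theta\in\mathcal H$, and one ball suffices when $\epsilon\ge m^2\eta_1$.

Otherwise, let $j\le m-r$ be the largest index with $\epsilon<m^2\eta_j$. Then $\epsilon^{-\kappa}\ge d^{j+\kappa s/q}$. If $j<m-r$, truncating the points in (8) after $j$ terms moves them by at most $m^2\eta_{j+1}\le\epsilon$ and leaves $O(d^j)$ possibilities. If $j=m-r$, the entire support of $\nu$ has $O(d^j)$ points.

In both cases, for large $d$, at most $\epsilon^{-\kappa}/2$ balls cover the support of $\nu$, with one of them centered at the origin. That ball covers the code points if $\epsilon\ge\delta$. If $\epsilon<\delta$, they need at most $d^r\le\epsilon^{-\kappa}/2$ further balls.

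*Conclusion.* Given the inputs, the probability of a string of $m$ binary labels is a polynomial of degree at most $m$ in $\theta$. The source sample is therefore independent of a uniformly drawn $\omega$. With probability at least $1/2$, independently of both, the target comes from the first component of $Q_\omega$. Lemma 10 gives $R\gtrsim\delta^2$. ∎

### A.4 The Polynomial-Time Algorithm

*Proof of Theorem 4.* The lower bound is the $L^1$ conclusion of Lemma 10 in the proof of Theorem 1(a). For the upper bound, use the cells of Section 4.1 with $L=\lfloor n^{t/(2t+\kappa)}\rfloor$.

*Pre-training.* Define
$$\psi(y)=\frac12\int_0^{2/\epsilon}\frac{\sin(\lambda y)}\lambda\,d\lambda .$$
This function is odd and $(1/\epsilon)$-Lipschitz. The sine integral lies in $[0,2]$ on $[0,\infty)$ and exceeds $1$ on $[2,\infty)$. Hence $|\psi|\le1$, and $\psi\ge1/2$ on $[\epsilon,\infty)$. Dividing the integrand by $\chi(\lambda)$ gives a function $\tilde\psi$ with $\mathbb E\tilde\psi(y+\xi)=\psi(y)$ and $|\tilde\psi(y)|\le|y|/(\epsilon\chi(2/\epsilon))$.

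Let $\Gamma$ be the grid of mesh $n^{-2t-1}$ in $[0,1]$. For a cell $i$ and $y\in\Gamma$, let $\zeta_{i,y}(f')$ be the average of $\psi(f'-y)$ over that cell. It has the unbiased estimate $G\mathbf 1\{X\in i\}\tilde\psi(Y-y)$.

As in Section 4.1, estimate all moments $\mathbb E_Q\prod_{l\le2t}\zeta_{i_l,y_l}$. There are $n^{O(m^2)}$ of them. By Chebyshev's inequality, $D\ge n^{Cm^2}\chi(2/\epsilon)^{-4t}$ makes all errors at most $n^{-2t}$ with probability at least $1-1/n$. Condition on such a source sample, and fix the target $f$.

*Downstream algorithm.* We construct predictors $g_j$ and functions $S_j$ on $\mathcal H$, starting from $S_0=0$. At step $j$, let
$$F_j(i,y)=\mathbb E_Q\big[S_{j-1}^{2t-1}\zeta_{i,y}\big].$$
Expand the power and substitute the estimated moments to obtain $\hat F_j$. On cell $i$, let $g_j=0$ if $\hat F_j(i,0)\le0$. Otherwise let $g_j$ be the largest $y\in\Gamma$ with $\hat F_j(i,y)>0$. With $i_j$ the cell of $X_j$, set
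$$S_j=S_{j-1}+(Y_j-g_j(X_j))\,\zeta_{i_j,\,g_j(X_j)}.$$
Return $\bar g=n^{-1}\sum_jg_j$. Each $\hat F_j(i,y)$ is a sum of at most $n^{2t-1}$ terms. For Laplace noise or noiseless source labels, $1/\chi$ is a polynomial, so the stated resource bounds follow.

*The potential grows slowly.* Let $W_j=(\sum_{l<j}|Y_l-g_l(X_l)|)^{2t-1}$, so that $\mathbb EW_j\lesssim n^{2t-1}$. Both $|\hat F_j-F_j|$ and the change in $F_j$ between adjacent grid points are at most $n^{-2t}W_j$.

At the selected value $y$, either $y=0$ and $\hat F_j\le0$, or $y=1$ and $\hat F_j>0$, or $\hat F_j$ is positive at $y$ and nonpositive at the next grid point. In each case,
$$(y'-y)F_j(i,y)\le2n^{-2t}W_j\qquad\text{for all }y'\in[0,1].\tag{9}$$
Put $\Phi_j=\mathbb E\,\mathbb E_QS_j^{2t}$, and apply
$$(S+\Delta)^{2t}\le S^{2t}+2tS^{2t-1}\Delta+C(S^{2t-2}\Delta^2+\Delta^{2t})$$
to the update. By (9) with $y'=f(X_j)$, the expectation of the linear term is bounded above by a constant. The increments have bounded conditional moments, so Hölder's inequality gives $\Phi_j\le\Phi_{j-1}+C(1+\Phi_{j-1}^{1-1/t})$. Hence $\Phi_n\lesssim n^t$.

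*Errors make the potential large.* Let $f'\in B(f,\epsilon)$ and $e=f(X_j)-g_j(X_j)$. On cell $i_j$, the function $f'$ is within $2\epsilon$ of $f(X_j)$. So $e\,\zeta_{i_j,g_j(X_j)}(f')$ is at least $|e|/2$ when $|e|\ge3\epsilon$, and is always at least $|e|/2-5\epsilon$. Therefore
$$\mathbb ES_n(f')\ge n\big(\tfrac12\mathbb E\|\bar g-f\|_1-5\epsilon\big).$$
Apply Jensen's inequality, integrate over $f'\in B(f,\epsilon)$, and use $\Phi_n\lesssim n^t$. This gives
$$\mathbb E\|\bar g-f\|_1\lesssim\epsilon+M_\epsilon(f)^{1/(2t)}/\sqrt n.$$
By (5), the average over $f\sim Q$ is $O(\epsilon+\epsilon^{-\kappa/(2t)}/\sqrt n)=O(n^{-t/(2t+\kappa)})$. ∎

## Appendix B. Proofs of Analyses

### B.1 Proofs for the Learned Complexity

*Proof of Lemma 6.* In every domain $\mathbb EU_u^2\le V$, where $V=G/\chi(L)^2$ for known noise and $V=CGL^2$ for unknown noise. Thus each entry of $\tilde\Sigma$ has variance at most $V^{2t}/D$. There are at most $(P+1)^{2t}$ entries, so
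$$\mathbb P\big(\|\tilde\Sigma-\Sigma\|_F>\tfrac12\big)\le4((P+1)V)^{2t}/D\le n^{-2}$$
for $D\ge D_0$. A union bound over resolutions proves the first claim.

Round the midrange of $f$ on each cell to the nearest multiple of $\epsilon$. This gives a candidate $g$ with $\|g-f\|_\infty\le\epsilon$, so $B_g\supseteq\mathcal H\cap B(f,\epsilon)$. On $\mathcal E$, every $p$ satisfies
$$p^\top\hat\Sigma p\ge\mathbb E_Q\,p(z)^2\ge Q(B(f,\epsilon))\inf_{f'\in B_g}p(z(f'))^2 .$$
Hence $\hat C(g)\le M_\epsilon(f)$. ∎

The next lemma says that a polynomial is small near a set if it vanishes to high order on a coarse net and to successively lower orders on finer nets. The bound is the product of all the net radii. Write $\partial_S=\prod_{i\in S}\partial_i$.

**Lemma 11.** *Let $\rho_1\ge\dots\ge\rho_t$, and let $z,c_1,\dots,c_t\in\mathbb R^d$ satisfy $\|z-c_j\|_2\le\rho_j$. Let $p$ be multilinear of degree at most $t$, with $\partial_Sp(c_j)=0$ whenever $j\in[t]$ and $|S|=t-j$. Then*
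$$|p(z)|\le(t2^{t/2})^t\,\|p\|_2\,\rho_1\cdots\rho_t.$$

*Proof.* Put $w_j=\big(\sum_{|S|=t-j}(\partial_Sp(z))^2\big)^{1/2}$. Then $w_0\le\|p\|_2$ and $w_t=|p(z)|$. For $|S|=t-j$, expanding $0=\partial_Sp(c_j)$ around $z$ gives
$$\partial_Sp(z)=-\sum_{l=1}^j\ \sum_{|T|=l,\ T\cap S=\emptyset}\partial_{S\cup T}p(z)\,(c_j-z)^T .$$
We have $\sum_{|T|=l}((c_j-z)^T)^2\le\rho_j^{2l}$, and a given set arises as $S\cup T$ in at most $2^t$ ways. The Cauchy–Schwarz and triangle inequalities therefore give
$$w_j\le2^{t/2}\sum_{l=1}^j\rho_j^l\,w_{j-l}.$$
Since $\rho_j^l\le\rho_{j-l+1}\cdots\rho_j$, induction yields $w_j\le(t2^{t/2})^j\|p\|_2\,\rho_1\cdots\rho_j$. ∎

*Proof of Lemma 7.* Let $\mathcal I$ be the shattered set, and restrict $z$, $v$ and $\Sigma$ to its probes. Let $\omega$ be uniform on $\{\pm1\}^{\mathcal I}$, so that $\mathbb E\,v(\omega)v(\omega)^\top=I$. If $f\in B_{g_\omega}$ and $u\in\mathcal I$, then on the cell of $u$,
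$$|\ell_u(f)-\omega_u|\le4\epsilon/h.\tag{10}$$

(a) We may assume $d\ge k$. Here $4\epsilon/h=2/3$, so $\omega_uz_u(f)\ge\cos(\pi/3)=1/2$. The polynomial $p_\omega(z)=\sum_{|S|=k}\omega^Sz^S$ is therefore at least $2^{-k}\binom dk$ on $B_{g_\omega}$. By (3),
$$4^{-k}\binom dk^2\le M\,\mathbb E_\omega\,p_\omega^\top(\Sigma+I)p_\omega=M\sum_{|S|=k}(\Sigma_{SS}+1)\le2M\binom dk,$$
where the last step uses $|z_u|\le1$. Hence $(d/k)^k\le2\cdot4^kM$, which gives $d\le8kM^{1/k}$.

(b) Let $c=1/(5t^{t+1})$. We may assume $d\ge A/c$. The multilinear polynomials of degree at most $t$ form a space of dimension $H$, with $(d/t)^t\le H\le(d+1)^t$.

For each $j\in[t]$, Assumption 1 covers $\mathcal T$ by at most $cd^j$ balls of radius $(A/(cd^j))^{1/\kappa}$. Each $z_u$ is $(1/\epsilon)$-Lipschitz in sup norm. So $z(\mathcal T)$ has a Euclidean net $\mathcal N_j$ with at most $cd^j$ points and radius
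$$\rho_j=\sqrt d\,\epsilon^{-1}\big(A/(cd^j)\big)^{1/\kappa}.$$
Let $\mathcal V$ be the space of polynomials with $\partial_Sp=0$ on $\mathcal N_j$ for all $j\in[t]$ and $|S|=t-j$. These are at most $ctd^t\le H/5$ linear conditions, so $\dim\mathcal V\ge0.8H$. Let $\Pi$ be the orthogonal projection onto $\mathcal V$. For $f\in\mathcal T$, Lemma 11 gives
$$\|\Pi v(z(f))\|_2^2=\sup_{p\in\mathcal V,\ \|p\|_2=1}p(z(f))^2\lesssim d^t\,\epsilon^{-2t}\,d^{-t(t+1)/\kappa}.\tag{11}$$

Now take $p_\omega=\Pi v(\omega)$, which has norm at most $\sqrt H$. For $f\in B_{g_\omega}$, (10) gives $\|z(f)-\omega\|_\infty\le1/(4t)$. Every coordinate of $v(z(f))-v(\omega)$ then has absolute value at most $e^{1/4}-1<0.3$. Thus
$$p_\omega(z(f))\ge\|\Pi v(\omega)\|_2^2-0.3H.$$
The right-hand side has mean $\dim\mathcal V-0.3H\ge H/2$. By Jensen's inequality and (3),
$$H^2/4\le M\,\mathbb E_\omega\,p_\omega^\top(\Sigma+I)p_\omega=M\big(\mathbb E_Q\|\Pi v(z(f))\|_2^2+\dim\mathcal V\big).$$
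With (11), this yields $d^t\lesssim M\big(\epsilon^{-2t}d^{-t(t+1)/\kappa}+1\big)$. So either $d\lesssim M^{1/t}$ or $d^{(\kappa+t+1)/\kappa}\lesssim M^{1/t}\epsilon^{-2}$. ∎

### B.2 Proofs for Packing and Selection

*Proof of Lemma 8.* We show by induction that a separated set $\mathcal G$ with $|\mathcal G|\ge(3P)^k$ shatters at least $2^k$ probe sets. For $k=0$, it shatters the empty set.

For $k\ge1$, form at least $|\mathcal G|/3$ disjoint pairs. For each pair there is a probe $(i,a,b)$ such that one member equals $a$ on cell $i$ and the other equals $b$. Some probe $u=(i,a,b)$ serves at least $(3P)^{k-1}$ pairs.

By induction, the two subsets of $\mathcal G$ with values $a$ and $b$ on cell $i$ each shatter at least $2^{k-1}$ sets. None of these sets involves cell $i$. If both subsets shatter $\mathcal I$, then $\mathcal G$ also shatters $\mathcal I\cup\{u\}$. So $\mathcal G$ shatters at least $2^k$ sets.

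At most $(P+1)^d$ probe sets have size at most $d$. Taking the largest $k$ with $|\mathcal G|\ge(3P)^k$ proves the lemma. ∎

*Proof of Lemma 9.* Let $\lambda=1/(4\sigma^2)$ and $\Delta=(g-f)(X_j)$. Put
$$Z_j(g)=(Y_j-g(X_j))^2-(Y_j-f(X_j))^2=\Delta^2-2\xi_j\Delta.$$
By (2), $\mathbb E[e^{-\lambda Z_j(g)}\mid X_j]\le e^{-\lambda\Delta^2/2}\le1-\lambda\Delta^2/4$. Since $\sum e^{-\Lambda}\le1$,
$$\mathbb E\sum_g\exp\Big(\frac{n\lambda}4\|g-f\|_2^2-\lambda\sum_jZ_j(g)-\Lambda(g)\Big)\le1.$$
Keep only the term $g=\hat f$, and apply Jensen's inequality and then the definition of $\hat f$. For every kept $g$,
$$\frac{n\lambda}4\,\mathbb E\|\hat f-f\|_2^2\le\mathbb E\Big[\lambda\sum_jZ_j(\hat f)+\Lambda(\hat f)\Big]\le n\lambda\|g-f\|_2^2+\Lambda(g).$$
Dividing by $n\lambda/4$ completes the proof. ∎
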